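# Derivatives of relaxed extragradient iterates: a sharp curvature bound and Sobolev convergence over polyhedric solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng and Wen gave conditions under which a relaxed extragradient scheme converges in norm to the solution of a strongly monotone variational inequality over the common solution set $\Omega$ of several constraint problems. We extend this conclusion from the iterates to their derivatives. The constraints are fixed, and the viscosity mapping is a Lipschitz, continuously Gâteaux differentiable function of the state and of a parameter in a bounded open subset of $\mathbf R^m$. Under weaker conditions on the control sequences than theirs, we bound the asymptotic mean square error of the derivatives by a curvature integral of $\Omega$. If $\Omega$ is polyhedric, the integral vanishes and the iterates converge in $W^{1,p}$ for every finite $p$. The constraint mappings need not be smooth or contractive, and no error bound is assumed. In separable spaces, the integral must vanish if the derivatives are to converge for every description of $\Omega$. For best approximation problems in such spaces the bound is attained, and no uniformly convergent method that depends continuously on the constraint mapping has a smaller worst case. Almost everywhere convergence of the derivatives can fail even when $\Omega$ is a point of the plane.

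**MSC:** 47H09; 47J20; 47J25; 49K40; 90C31

**Keywords:** relaxed extragradient method; viscosity approximation; hierarchical variational inequality; differentiation of algorithms; polyhedric set

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection, $N_C$ for the normal cone, and $\mathrm{Fix}(S)$ for the fixed point set of $S$. A mapping $B:C\to H$ is $\eta$-inverse-strongly monotone, where $\eta>0$, if
$$\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2,\quad\forall x,y\in C.$$
A mapping $T:H\to H$ is a $\xi$-strict pseudocontraction, where $0\le\xi<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\xi\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in H.$$

The variational inequality for a mapping $A$ on a closed convex set $K$ asks for $x\in K$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in K.\tag{1.1}$$
In a hierarchical problem, $K$ is known only as the solution set of other problems. Besides fixed point problems, three kinds occur here.

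The first is the general mixed equilibrium problem for bifunctions $\Theta,h:C\times C\to\mathbf R$. Its solution set is
$$\mathrm{GMEP}(\Theta,h)=\{x\in C:\Theta(x,y)+h(x,y)\ge0,\ \forall y\in C\}.$$

The second is the general system of variational inequalities for $F_1,F_2:C\to H$, with unknown $(x,y)\in C\times C$:
$$\langle\nu_1F_1y+x-y,z-x\rangle\ge0,\qquad\langle\nu_2F_2x+y-x,z-y\rangle\ge0,\quad\forall z\in C.$$
By Ceng, Wang and Yao [2], the first components of its solutions form the set $\Xi=\mathrm{Fix}(G)$, where $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$.

The third is the inclusion $0\in Bx+Rx$, where $R$ is maximal monotone with resolvent $J_{R,\lambda}=(I+\lambda R)^{-1}$. Its solution set is $\mathrm I(B,R)$. Given also nonexpansive mappings $S_1,\dots,S_N$, put
$$\Omega=\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(S_i)\cap\bigcap_{k=1}^M\mathrm I(B_k,R_k)\cap\mathrm{GMEP}(\Theta,h)\cap\Xi.$$

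The viscosity method of Moudafi [3] and the hybrid steepest descent method of Yamada [4] solve (1.1) over a fixed point set without projecting onto it. Extending a multi-step method of Marino, Muglia and Yao [5], Ceng and Wen [1] studied the scheme
$$\begin{cases}
\Theta(u_n,y)+h(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
v_n=J_{R_M,\lambda_{M,n}}(I-\lambda_{M,n}B_M)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_n,\\
y_{n,0}=v_n,\quad y_{n,i}=\beta_{n,i}S_iv_n+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N,\\
y_n=\alpha_n\gamma f(y_{n,N})+(I-\alpha_n\mu V)Gy_{n,N},\\
x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nTy_n.
\end{cases}\tag{1.2}$$
Here $V$ is bounded and linear with $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$, $f$ is $l$-Lipschitz, and $0\le\gamma l<\mu\bar\gamma$.

**Theorem CW** (see [1], Theorem 3.1) *Under the standing assumptions of* [1], *let $\Omega\ne\emptyset$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let the $\beta_{n,i}$ lie in a compact subset of $(0,1)$. Suppose that the successive differences of each of $\lambda_{k,n}$, $\alpha_n$, $\beta_{n,i}$, $r_n$, $\beta_n$ and $\gamma_n/(1-\beta_n)$ are absolutely summable or are $o(\alpha_n)$. Then $x_n,u_n,v_n,y_n$ converge strongly to the solution of* (1.1) *with $K=\Omega$ and $A=\mu V-\gamma f$ if and only if $\|y_n-Ty_n\|\to0$.*

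Theorem 3.2 of [1] is a variant in which some $\beta_{n,i}$ tend to zero.

Norm convergence of such schemes is now well understood. Conditions on successive differences can be avoided by descent estimates, as in Maingé [6] and Aoyama and Kohsaka [7]. Sulaver [8, 9] treats vanishing parameters and countable families. Rates under Hölder error bounds are given in [9, 10].

Suppose now that $f$ depends on a parameter $\theta$, such as an observed signal or the coefficients of a cost. One then wants the derivative of the solution $x^*(\theta)$, and a common way to estimate it is to differentiate the iterate $x_n(\theta)$. The results above do not say whether this estimate converges.

Gilbert [11] and Beck [12] proved convergence of derivatives for smooth iterations that contract near the limit. The closest nonsmooth result known to us is that of Bolte, Pauwels and Vaiter [13]. It gives convergence almost everywhere for path differentiable iterations whose generalized Jacobians are uniform strict contractions. Mehmood and Ochs [14] treat forward-backward splitting under partial smoothness and nondegeneracy. Iutzeler, Pauwels and Vaiter [15] allow vanishing steps for smooth strongly convex problems. Weak derivatives of splitting iterates are used for risk estimation in [16].

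These results do not cover (1.2). Its constraint mappings have no regularity beyond Lipschitz continuity, and its contraction factor may tend to $1$. In this paper we prove the following, for fixed constraints and a finite-dimensional parameter on which $f$ depends smoothly. The precise assumptions are (A1)-(A5) in Section 3.

(i) The iterates converge uniformly in $\theta$, with no condition on successive differences or on $\|y_n-Ty_n\|$. The asymptotic mean square error of their derivatives is bounded by a curvature integral that depends only on $\Omega$ and the upper-level operator (Theorem 3.1).

(ii) If $\Omega$ is polyhedric, the iterates converge in $W^{1,p}$ for all $p<\infty$, whichever mappings describe $\Omega$ (Theorem 3.2).

(iii) In separable spaces, the same integral bounds from below, up to a constant, the worst-case error of every uniformly convergent method that depends continuously on the constraint mapping. For best approximation problems the two bounds coincide (Theorem 3.3 and Corollary 3.1).

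(iv) In (ii), the derivatives may fail to converge to the right value at almost every $\theta$ (Theorem 3.4). Thus the pointwise conclusion of [13] is false in this setting.

The norm convergence in (i) is obtained by the known descent technique. The contribution of the paper lies in the statements about derivatives. Their proofs use the classical principle that an energy inequality can turn weak convergence into strong convergence; compare Visintin [17]. Polyhedricity comes from the work of Mignot [18] and Haraux [19] on the differentiability of exact solutions.

## 2 Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. We often use the identity
$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2.\tag{2.1}$$

**Definition 2.1** A mapping $W$ from a subset of $H$ into $H$ is *averaged with constant* $c>0$ if, on its domain,
$$\|Wx-Wy\|^2\le\|x-y\|^2-c\|(I-W)x-(I-W)y\|^2.$$
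For $c=1$ it is called firmly nonexpansive.

We assume that $\Theta+h$ is monotone, that is, $(\Theta+h)(x,y)+(\Theta+h)(y,x)\le0$. We also assume that for all $x\in H$ and $r>0$ there is $z\in C$ with
$$\Theta(z,y)+h(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
Both properties hold in the setting of [1]; see Lemma 2.9 there, which is taken from [20]. By monotonicity, $z=:T_rx$ is unique and $T_r$ is firmly nonexpansive. By definition, $\mathrm{Fix}(T_r)=\mathrm{GMEP}(\Theta,h)$.

**Lemma 2.1** *Let $R$ be maximal monotone with domain in $C$, and let $B:C\to H$ be $\eta$-inverse-strongly monotone. Put $Q_\lambda=J_{R,\lambda}(I-\lambda B)$, so that $\mathrm{Fix}(Q_\lambda)=\mathrm I(B,R)$.*

(a) *A composition of two mappings that are averaged with constant $c$ is averaged with constant $c/2$.*

(b) *For $0<\lambda\le b<2\eta$, the mappings $Q_\lambda$ are averaged with a common constant.*

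(c) *If $0<s\le r$, then $\|x-Q_sx\|\le2\|x-Q_rx\|$ on $C$ and $\|x-T_sx\|\le2\|x-T_rx\|$ on $H$.*

*Proof* For (a), add the two inequalities and use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Part (b) follows because $J_{R,\lambda}$ is firmly nonexpansive and $I-\lambda B$ is averaged with constant $2\eta/\lambda-1$.

For (c), the point $z=Q_rx$ satisfies $z=J_{R,s}(z+\frac sr(x-z)-sBx)$. Hence $\|z-Q_sx\|\le\|z-x\|$. In the same way, $z=T_rx$ satisfies $z=T_s(z+\frac sr(x-z))$, so $\|z-T_sx\|\le\|z-x\|$. □

**Lemma 2.2** (see [21]) *If $W$ is nonexpansive on a closed convex set, $z_n\rightharpoonup z$ and $z_n-Wz_n\to0$, then $Wz=z$.*

If $T$ is a $\xi$-strict pseudocontraction, then $(1-t)I+tT$ is nonexpansive for $0\le t\le1-\xi$, by (2.1). So Lemma 2.2 also holds for $T$.

**Lemma 2.3** (see [22]) *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

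**Lemma 2.4** *Let $V$ be bounded and linear, $\mu\ge0$ and $c>0$. There is $c_1>0$ with the following property. If $a,b,g\in H$, $\alpha>0$ and $\|b\|^2\le\|a\|^2-c\|a-b\|^2$, then*
$$\|b-\alpha g-\alpha\mu V(b-a)\|^2\le\|a\|^2-2\alpha\langle g,a\rangle-\frac c2\|a-b\|^2+c_1\alpha^2(\|a\|^2+\|g\|^2).$$

*Proof* Put $\tilde g=g+\mu V(b-a)$ and $\ell=\|g\|+2\mu\|V\|\|a\|$. Since $\|b\|\le\|a\|$, we have
$$\|\tilde g\|\le\ell,\qquad\langle\tilde g,b\rangle\ge\langle g,a\rangle-\ell\|a-b\|.$$
Expand $\|b-\alpha\tilde g\|^2$ and use $2\alpha\ell\|a-b\|\le\frac c2\|a-b\|^2+\frac2c\alpha^2\ell^2$. □

From now on, $U\subset\mathbf R^m$ is nonempty, bounded and open. A Lipschitz mapping $\varphi:U\to H$ is differentiable almost everywhere, and $D\varphi$ is also its distributional derivative (Rademacher's theorem; see [23]). For a fixed direction $e\in\mathbf R^m$ we write
$$\varphi'(\theta)=D\varphi(\theta)e.$$
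The uniform norm on $U$ is $\|\cdot\|_\infty$. The norm and inner product of $L^2(U;H)$ are $\|\cdot\|_2$ and $(\cdot,\cdot)_2$.

**Lemma 2.5** *Let $\varphi_n,\varphi:U\to H$ be Lipschitz, with $\|\varphi_n-\varphi\|_\infty\to0$.*

(a) *If $\{\varphi_n'\}$ is bounded in $L^2(U;H)$, then $\varphi_n'\rightharpoonup\varphi'$ in that space.*

(b) *For every $\psi\in L^2(U;H)$, one has $\liminf\|\varphi_n'-\psi\|_2\ge\|\varphi'-\psi\|_2$.*

*Proof* For (a), integrate by parts against smooth compactly supported functions, which are dense. For (b), if the lower limit is finite, apply (a) to a subsequence that attains it and use the weak lower semicontinuity of the norm. □

**Definition 2.2** (see [18, 19]) A closed convex set $K$ is *polyhedric* if, for all $x\in K$ and $w\in N_K(x)$,
$$\overline{\mathbf R_+(K-x)}\cap w^\perp=\overline{\mathbf R_+(K-x)\cap w^\perp}.$$

Every polyhedron, meaning a finite intersection of closed half-spaces, is polyhedric, because $\mathbf R_+(K-x)$ is then closed. Sets defined by a pointwise obstacle in $L^2$ or $H_0^1$ are also polyhedric [18, 19].

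**Lemma 2.6** *Let $K$ be closed and convex. Let $x(t)\in K$ and $w(t)\in N_K(x(t))$ for $t$ near $0$, and let both functions be differentiable at $0$. Then $\langle\dot w(0),\dot x(0)\rangle\ge0$, with equality if $K$ is polyhedric.*

*Proof* The inequality follows from the monotonicity of $N_K$. Write $x,w,\dot x,\dot w$ for the values at $0$. The function $\langle w,x(t)\rangle$ has a maximum at $0$, so $\langle w,\dot x\rangle=0$. Thus $\dot x\in\overline{\mathbf R_+(K-x)}\cap w^\perp$.

Let $y\in K$ satisfy $\langle w,y-x\rangle=0$. Then $\langle w(t),y-x(t)\rangle$ has a maximum at $0$, which gives $\langle\dot w,y-x\rangle=\langle w,\dot x\rangle=0$. Hence $\dot w$ is orthogonal to the closure of $\mathbf R_+(K-x)\cap w^\perp$. If $K$ is polyhedric, this closure contains $\dot x$. □

## 3 Main results

Put $Q_{k,\lambda}=J_{R_k,\lambda}(I-\lambda B_k)$. For $\theta\in U$, we run (1.2) from $x_0(\theta)$ with the viscosity mapping $f(\cdot,\theta)$:
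$$\begin{cases}
u_n=v_{n,0}=T_{r_n}x_n,\\
v_{n,k}=Q_{k,\lambda_{k,n}}v_{n,k-1}\quad(1\le k\le M),\qquad v_n=y_{n,0}=v_{n,M},\\
y_{n,i}=\beta_{n,i}S_iv_n+(1-\beta_{n,i})y_{n,i-1}\quad(1\le i\le N),\qquad q_n=y_{n,N},\\
y_n=\alpha_n\gamma f(q_n,\theta)+(I-\alpha_n\mu V)Gq_n,\\
x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nTy_n.
\end{cases}\tag{3.1}$$
Among the data, only $f$ and $x_0$ depend on $\theta$. The following four assumptions are in force throughout this section.

**(A1)** $\Theta,h$ are as in Section 2. Each $R_k$ is maximal monotone with domain in $C$, and $B_k:C\to H$ is $\eta_k$-inverse-strongly monotone. Each $F_j:C\to H$ is $\zeta_j$-inverse-strongly monotone, and $0<\nu_j<2\zeta_j$. Each $S_i:C\to C$ is nonexpansive, $T:H\to H$ is a $\xi$-strict pseudocontraction, and $\Omega\ne\emptyset$.

**(A2)** $V$ is bounded and linear, $\mu,\gamma\ge0$, and $f:H\times U\to H$ and $x_0:U\to H$ are Lipschitz. The operator $A(x,\theta)=\mu Vx-\gamma f(x,\theta)$ satisfies, with $\sigma>0$,
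$$\langle A(x,\theta)-A(y,\theta),x-y\rangle\ge\sigma\|x-y\|^2,\qquad\|A(x,\theta)-A(y,\tilde\theta)\|\le L\|x-y\|+L_1|\theta-\tilde\theta|.$$

**(A3)** $\underline r:=\inf r_n>0$ and $\lambda_{k,n}\in[a_k,b_k]\subset(0,2\eta_k)$. The $\beta_n$ lie in a compact subset of $(0,1)$. Also $\gamma_n,\delta_n\ge0$, $\beta_n+\gamma_n+\delta_n=1$, $(\gamma_n+\delta_n)\xi\le\gamma_n$ and $\liminf\delta_n>0$.

**(A4)** $\alpha_n,\beta_{n,i}\in(0,1)$, $\sum\alpha_n=\infty$ and $\alpha_n/\kappa_n\to0$, where
$$\kappa_n=\min_{1\le i\le N}\ \beta_{n,i}\prod_{j=i}^N(1-\beta_{n,j}).$$

The next assumption is made only where it is mentioned.

**(A5)** $f$ is Gâteaux differentiable on $H\times U$, and $(x,\theta)\mapsto Df(x,\theta)(w,e)$ is continuous for each fixed $(w,e)\in H\times\mathbf R^m$.

For a nonempty closed convex set $K$, let $x_K(\theta)$ be the unique solution of (1.1) for $A(\cdot,\theta)$, and put $g_K(\theta)=A(x_K(\theta),\theta)$. Thus $-g_K\in N_K(x_K)$. Adding the variational inequalities at two parameter values shows that $x_K$ is $(L_1/\sigma)$-Lipschitz. We write $x^*=x_\Omega$, and we define the *curvature integral*
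$$\Gamma_K(e)=-\int_U\langle g_K'(\theta),x_K'(\theta)\rangle\,d\theta.$$
By Lemma 2.6,
$$\Gamma_K(e)\ge0,\qquad\text{and }\Gamma_K(e)=0\text{ if }K\text{ is polyhedric}.\tag{3.2}$$

**Remark 3.1** If $K$ has a $C^2$ boundary, then $-\langle g_K',x_K'\rangle$ is $\|g_K\|$ times the second fundamental form at $x_K'$ wherever $g_K\neq0$. For example, let $K$ be the unit disc in $\mathbf R^2$, let $A(x,\theta)=x-\theta$, and let $U$ lie outside $K$. For the coordinate vectors $e_1,e_2$,
$$\Gamma_K(e_1)+\Gamma_K(e_2)=\int_U\bigl(|\theta|^{-1}-|\theta|^{-2}\bigr)\,d\theta>0.$$

We fix some notation for the proofs. Put
$$\tau_n=(1-\beta_n)\alpha_n,\qquad g_n=A(q_n,\theta),\qquad W_n=\frac{\gamma_nI+\delta_nT}{1-\beta_n}.$$
Then $\sum\tau_n=\infty$, the mapping $W_n$ is nonexpansive, and
$$y_n=Gq_n-\alpha_ng_n-\alpha_n\mu V(Gq_n-q_n),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)W_ny_n.$$
By Lemma 2.1, $G$ and all $Q_{k,\lambda_{k,n}}$ are averaged with a common constant $c$. Let $c_1$ be given by Lemma 2.4. Since $\alpha_n\to0$, there is $n_0$ such that
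$$c_1(1+2L^2)\alpha_n\le\sigma/2\quad\text{and}\quad2\sigma\alpha_n\le1,\qquad\forall n\ge n_0.$$

**Proposition 3.1** *The mappings $x_n,u_n,v_n,q_n,y_n,g_n:U\to H$ have a common Lipschitz constant, which does not depend on $n$ or on the choice of the $S_i$.*

*Proof* Let $\Delta$ denote the difference of the values at $\theta$ and $\tilde\theta$, and put $t=|\theta-\tilde\theta|$. By nonexpansiveness,
$$\begin{gathered}\|\Delta q_n\|\le\|\Delta v_n\|\le\|\Delta u_n\|\le\|\Delta x_n\|,\\ \|\Delta x_{n+1}\|^2\le\beta_n\|\Delta x_n\|^2+(1-\beta_n)\|\Delta y_n\|^2.\end{gathered}\tag{3.3}$$
Lemma 2.4, with $a=\Delta q_n$, $b=\Delta(Gq_n)$ and $g=\Delta g_n$, gives
$$\|\Delta y_n\|^2\le\|\Delta q_n\|^2-2\alpha_n\langle\Delta g_n,\Delta q_n\rangle+c_1\alpha_n^2(\|\Delta q_n\|^2+\|\Delta g_n\|^2).\tag{3.4}$$
By (A2), $\|\Delta g_n\|\le L\|\Delta q_n\|+L_1t$. So, by induction, each iterate is Lipschitz with a constant independent of the $S_i$. Moreover,
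$$2\langle\Delta g_n,\Delta q_n\rangle\ge2\sigma\|\Delta q_n\|^2-2L_1t\|\Delta q_n\|\ge\tfrac32\sigma\|\Delta q_n\|^2-2L_1^2t^2/\sigma.$$
Put $c_2=2L_1^2(c_1+1/\sigma)$. For $n\ge n_0$ we obtain
$$\|\Delta y_n\|^2\le(1-\sigma\alpha_n)\|\Delta x_n\|^2+c_2\alpha_nt^2,\qquad\|\Delta x_{n+1}\|^2\le(1-\sigma\tau_n)\|\Delta x_n\|^2+c_2\tau_nt^2.$$
Therefore $\|\Delta x_n\|^2\le\max\{\|\Delta x_{n_0}\|^2,c_2t^2/\sigma\}$ for $n\ge n_0$. The bounds for the other sequences follow. □

The next proof follows the known descent technique; compare [6] and Lemma 2.2 of [8].

**Proposition 3.2** *The sequences $x_n,u_n,v_n,q_n,y_n$ converge to $x^*$ uniformly on $U$.*

*Proof* Since $U$ is totally bounded, Proposition 3.1 reduces the claim to pointwise convergence. Fix $\theta$ and put $p=x^*(\theta)$, $\bar g=A(p,\theta)$, $s_n=\|x_n-p\|^2$ and
$$\rho_n^2=\|x_n-u_n\|^2+\sum_k\|v_{n,k}-v_{n,k-1}\|^2+\sum_i\|S_iv_n-y_{n,i-1}\|^2+\|q_n-Gq_n\|^2+\|x_n-W_ny_n\|^2.$$
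Averagedness, followed by (2.1) applied to $y_{n,1},\dots,y_{n,N}$ in turn, gives
$$\|q_n-p\|^2\le s_n-\|x_n-u_n\|^2-c\sum_k\|v_{n,k}-v_{n,k-1}\|^2-\kappa_n\sum_i\|S_iv_n-y_{n,i-1}\|^2.$$
Apply Lemma 2.4 with $a=q_n-p$, $b=Gq_n-p$ and $g=g_n$. Here $\langle g_n,a\rangle\ge\sigma\|a\|^2+\langle\bar g,a\rangle$ and $\|g_n\|\le L\|a\|+\|\bar g\|$. So, for $n\ge n_0$,
$$\|y_n-p\|^2\le(1-\sigma\alpha_n)\|q_n-p\|^2-2\alpha_n\langle\bar g,q_n-p\rangle+2c_1\alpha_n^2\|\bar g\|^2-\frac c2\|q_n-Gq_n\|^2.$$
Also, by (2.1),
$$s_{n+1}\le\beta_ns_n+(1-\beta_n)\|y_n-p\|^2-\beta_n(1-\beta_n)\|x_n-W_ny_n\|^2.$$
Since $1-\sigma\alpha_n\ge\frac12$ and $\kappa_n\le1$, these three estimates give, for some $c_3>0$,
$$s_{n+1}\le(1-\sigma\tau_n)s_n+\tau_nd_n,\qquad d_n=-2\langle\bar g,q_n-p\rangle+2c_1\alpha_n\|\bar g\|^2-c_3\frac{\kappa_n}{\alpha_n}\rho_n^2.\tag{3.5}$$
As $d_n\le\sigma s_n/2+O(1)$, the sequence $\{s_n\}$ is bounded. Hence all the iterates are bounded.

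We claim that $\limsup d_n\le0$. Otherwise there is a subsequence along which $d_n\ge\varepsilon>0$ and $q_n\rightharpoonup z$. Along it, $\rho_n^2=O(\alpha_n/\kappa_n)\to0$. Since $y_n-Gq_n\to0$, each of the points $x_n$, $v_{n,k}$, $y_{n,i}$, $S_iv_n$, $Gq_n$, $y_n$, $W_ny_n$ differs from $q_n$ by a null sequence. Lemma 2.1(c) gives
$$x_n-T_{\underline r}x_n\to0,\qquad v_{n,k-1}-Q_{k,a_k}v_{n,k-1}\to0.$$
Further, $y_n-Ty_n=(1-\beta_n)\delta_n^{-1}(y_n-W_ny_n)\to0$. Apply Lemma 2.2 to $T_{\underline r}$, $Q_{k,a_k}$, $S_i$, $G$ and $T$ to get $z\in\Omega$. Then $\langle\bar g,z-p\rangle\ge0$, which contradicts $d_n\ge\varepsilon$.

Now (3.5) and Lemma 2.3 give $x_n\to p$. The points $u_n,v_n,q_n,Gq_n$ are no farther from $p$ than $x_n$ is, and $y_n-Gq_n\to0$. □

The following estimate is used for both the upper and the lower bound.

**Proposition 3.3** *Assume* (A5), *and let $K$ be nonempty, closed and convex. Let $\varphi_n:U\to H$ have a common Lipschitz constant and converge uniformly to $x_K$. Put $\psi_n(\theta)=A(\varphi_n(\theta),\theta)$ and $\epsilon_n=\|\varphi_n'-x_K'\|_2^2$. Then*
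$$\epsilon_n=\|\varphi_n'\|_2^2-\|x_K'\|_2^2+o(1),\tag{3.6}$$
$$\sigma\epsilon_n+o(1)\le(\psi_n',\varphi_n')_2+\Gamma_K(e)\le L\epsilon_n+o(1).\tag{3.7}$$

*Proof* The $\psi_n$ have a common Lipschitz constant and converge uniformly to $g_K$. By Lemma 2.5(a), $\varphi_n'\rightharpoonup x_K'$ and $\psi_n'\rightharpoonup g_K'$. The remainder in (3.6) is $-2(x_K',\varphi_n'-x_K')_2$, which tends to zero. Next,
$$(\psi_n',\varphi_n')_2+\Gamma_K(e)=(\psi_n'-g_K',\varphi_n'-x_K')_2+(\psi_n'-g_K',x_K')_2+(g_K',\varphi_n'-x_K')_2,\tag{3.8}$$
and the last two terms tend to zero.

A Lipschitz Gâteaux differentiable mapping is Hadamard differentiable, so the chain rule applies to $A$. Almost everywhere,
$$\psi_n'-g_K'=D_xA(\varphi_n,\theta)(\varphi_n'-x_K')+Z_n,\qquad Z_n=[DA(\varphi_n,\theta)-DA(x_K,\theta)](x_K',e).$$
The $Z_n$ are uniformly bounded, and they tend to zero almost everywhere by (A5). Thus $\|Z_n\|_2\to0$. Finally, (A2) gives $\sigma\|w\|^2\le\langle D_xA(x,\theta)w,w\rangle\le L\|w\|^2$. Substitution in (3.8) proves (3.7). □

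**Theorem 3.1** *Assume* (A1)-(A4), *and let $z_n$ be any one of the sequences $x_n,u_n,v_n,y_n$ in* (3.1).

(i) *$z_n\to x^*$ and $y_n-Ty_n\to0$ in norm, uniformly on $U$. For each $e\in\mathbf R^m$, the derivatives $z_n'$ are uniformly bounded and converge weakly to $(x^*)'$ in $L^2(U;H)$.*

(ii) *If* (A5) *also holds, then for each $e\in\mathbf R^m$,*
$$\limsup_{n\to\infty}\int_U\|Dz_n(\theta)e-Dx^*(\theta)e\|^2\,d\theta\le\frac{\Gamma_\Omega(e)}\sigma.\tag{3.9}$$

*Proof* Part (i) follows from Propositions 3.1 and 3.2, Lemma 2.5(a), and the Lipschitz continuity of $T$.

For (ii), put $\mathcal E(\varphi)=\|\varphi'\|_2^2-\|(x^*)'\|_2^2$. In (3.3) and (3.4) take $\tilde\theta=\theta+te$, divide by the appropriate power of $|t|$, let $t\to0$, and integrate. Using Proposition 3.1 for the last term of (3.4), we get
$$\begin{gathered}\mathcal E(q_n)\le\mathcal E(v_n)\le\mathcal E(u_n)\le\mathcal E(x_n),\qquad\mathcal E(x_{n+1})\le\beta_n\mathcal E(x_n)+(1-\beta_n)\mathcal E(y_n),\\ \mathcal E(y_n)\le\mathcal E(q_n)-2\alpha_n(g_n',q_n')_2+O(\alpha_n^2).\end{gathered}\tag{3.10}$$
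Proposition 3.3, with $K=\Omega$ and $\varphi_n=q_n$, gives
$$(g_n',q_n')_2\ge\sigma\mathcal E(q_n)-\Gamma_\Omega(e)-\omega_n,\qquad0\le\omega_n\to0.$$
Since $1-2\sigma\alpha_n\ge0$ for $n\ge n_0$, it follows that
$$\mathcal E(x_{n+1})\le(1-2\sigma\tau_n)\mathcal E(x_n)+2\tau_n\bigl(\Gamma_\Omega(e)+\omega_n+O(\alpha_n)\bigr).\tag{3.11}$$
Lemma 2.3, applied to the positive part of $\mathcal E(x_n)-\Gamma_\Omega(e)/\sigma$, yields $\limsup\mathcal E(x_n)\le\Gamma_\Omega(e)/\sigma$. By (3.10), $\mathcal E(z_n)\le\mathcal E(x_n)+O(\alpha_n)$. Now (3.6), with $\varphi_n=z_n$, proves (3.9). □

**Theorem 3.2** *Assume* (A1)-(A5). *Suppose that $\Gamma_\Omega(e)=0$ for each coordinate vector $e$, as is the case when $\Omega$ is polyhedric. Then $x_n,u_n,v_n,y_n$ converge to $x^*$ in the norm of $W^{1,p}(U;H)$ for every $1\le p<\infty$.*

*Proof* The assertion about polyhedric sets is (3.2). By Theorem 3.1, the partial derivatives converge in $L^2$ and are uniformly bounded. Since $U$ has finite measure, they converge in every $L^p$ with $p<\infty$. □

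**Remark 3.2** Theorem 3.1(i) contains Theorems 3.1 and 3.2 of [1]. Take $f$ and $x_0$ independent of $\theta$, extend $f$ to $H$ by $f\circ P_C$, and put $\sigma=\mu\bar\gamma-\gamma l$. In the first of those theorems, $\kappa_n$ is bounded away from zero. In the second, the factors $1-\beta_{n,j}$ are bounded away from zero and $\alpha_n/\beta_{n,i}\to0$ for every $i$. So (A4) holds in both. Conditions (H1)-(H8) of [1] are not needed, and $\|y_n-Ty_n\|\to0$ is automatic.

We next show that the curvature term cannot be removed, even by a change of algorithm within a wide class. The operator $A$ and the set $U$ remain fixed.

**Definition 3.1** A *method* assigns to each firmly nonexpansive $S:H\to H$ with $\mathrm{Fix}(S)\ne\emptyset$ a sequence of Lipschitz mappings $x_n^S:U\to H$ such that:

(M1) $\|x_n^S-x_{\mathrm{Fix}(S)}\|_\infty\to0$ as $n\to\infty$;

(M2) for each $n$, $\|x_n^{S^{(j)}}-x_n^S\|_\infty\to0$ whenever $S^{(j)}\to S$ uniformly on bounded sets.

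In (3.1), take $C=H$, $N=1$, $S_1=S$ and $T=I$, and let $\Theta,h,B_k,R_k,F_j$ be zero. Then $\Omega=\mathrm{Fix}(S)$, and the scheme becomes
$$q_n=(1-\beta_{n,1})x_n+\beta_{n,1}Sx_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)\bigl(q_n-\alpha_nA(q_n,\theta)\bigr).\tag{3.12}$$
For any controls satisfying (A3) and (A4), this is a method. Property (M1) is Proposition 3.2. Property (M2) follows by induction on $n$, since each $x_n^S(U)$ is bounded.

**Proposition 3.4** *Fix a method. Let $K_1\supset K_2\supset\cdots$ be closed convex sets with intersection $K\ne\emptyset$, and let $\varepsilon_k>0$. Then $x_{K_k}\to x_K$ uniformly. Moreover, there are a firmly nonexpansive $S$ with $\mathrm{Fix}(S)=K$ and indices $n_1<n_2<\cdots$ such that*
$$\|x_{n_k}^S-x_{K_k}\|_\infty\le\varepsilon_k,\quad\forall k.$$

*Proof* Fix $\theta$. Since $x_K\in K_k$, strong monotonicity gives
$$\sigma\|x_{K_k}-x_K\|^2\le-\langle g_K,x_{K_k}-x_K\rangle.$$
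So $\{x_{K_k}\}$ is bounded. Its weak cluster points lie in $K$, and hence the right side has upper limit at most zero. This proves pointwise convergence, and the common Lipschitz constant makes it uniform.

Fix $p\in K$. For weights $0<w_j\le2^{-j}$, put
$$S^{(k)}=I-\sum_{j\le k}w_j(I-P_{K_j}),\qquad S=I-\sum_{j\ge1}w_j(I-P_{K_j}).$$
These are convex combinations of firmly nonexpansive mappings, so they are firmly nonexpansive. From $\langle x-P_{K_j}x,x-p\rangle\ge\|x-P_{K_j}x\|^2$ we get $\mathrm{Fix}(S^{(k)})=K_k$ and $\mathrm{Fix}(S)=K$. Also,
$$\|Sx-S^{(k)}x\|\le\|x-p\|\sum_{j>k}w_j.\tag{3.13}$$

We choose the weights inductively, with $w_1=1/2$. Given $w_1,\dots,w_k$, use (M1) to find $n_k$, larger than the earlier indices, with $\|x_{n_k}^{S^{(k)}}-x_{K_k}\|_\infty\le\varepsilon_k/2$. By (M2) and (3.13), there is $t_k\in(0,1]$ such that every continuation with $\sum_{j>k}w_j\le t_k$ satisfies
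$$\|x_{n_k}^S-x_{n_k}^{S^{(k)}}\|_\infty\le\varepsilon_k/2.$$
Set $w_{k+1}=2^{-k-1}\min\{t_1,\dots,t_k\}$. The resulting weights meet all these tail conditions. □

**Theorem 3.3** *Let $H$ be separable, and assume* (A2) *and* (A5). *Let $K\subset H$ be nonempty, closed and convex, and let $e\in\mathbf R^m$. For every method there is a firmly nonexpansive $S$ with $\mathrm{Fix}(S)=K$ and*
$$\limsup_{n\to\infty}\|(x_n^S)'-x_K'\|_2^2\ge\frac{\Gamma_K(e)}L.$$

*Proof* By separability, $K$ is a countable intersection of closed half-spaces, or is $H$. So there are polyhedra $K_k$ decreasing to $K$. By Proposition 3.4, we may apply Proposition 3.3 to $\varphi_k=x_{K_k}$. For this sequence, $(\psi_k',\varphi_k')_2=-\Gamma_{K_k}(e)=0$ by (3.2). The right inequality of (3.7) therefore gives
$$\liminf_{k\to\infty}\|x_{K_k}'-x_K'\|_2^2\ge\Gamma_K(e)/L.$$
By Lemma 2.5(b), there is $\varepsilon_k>0$ such that every Lipschitz $\varphi$ with $\|\varphi-x_{K_k}\|_\infty\le\varepsilon_k$ satisfies
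$$\|\varphi'-x_K'\|_2^2\ge\|x_{K_k}'-x_K'\|_2^2-1/k.$$
Take $S$ and $n_k$ from Proposition 3.4, and put $\varphi=x_{n_k}^S$. □

**Corollary 3.1** *Let $H$ be separable, assume* (A2) *and* (A5), *and let $K$ be nonempty, closed and convex. The following are equivalent.*

(a) *Scheme* (3.1) *converges to $x_K$ in $W^{1,2}(U;H)$ for all constraints and controls that satisfy* (A1), (A3), (A4) *and $\Omega=K$.*

(b) *Some method converges to $x_K$ in $W^{1,2}(U;H)$ for every firmly nonexpansive $S$ with $\mathrm{Fix}(S)=K$.*

(c) *$\Gamma_K(e)=0$ for every $e\in\mathbf R^m$.*

*Suppose further that $A(x,\theta)=x-f(\theta)$, so that $x_K=P_Kf$. Then the largest value of the left side of* (3.9) *for $z_n=x_n$, over the data in* (a), *is exactly $\Gamma_K(e)$. No method has a smaller worst case over the mappings in* (b).

*Proof* Scheme (3.12) shows that (a) implies (b). Theorem 3.3 shows that (b) implies (c), and Theorem 3.2 shows that (c) implies (a). In the last case $\sigma=L=1$, so the bounds of Theorems 3.1 and 3.3 coincide. □

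Finally, Theorem 3.2 extends neither to $p=\infty$ nor to convergence of the derivatives almost everywhere.

**Theorem 3.4** *Let $H=\mathbf R^2$, $U=(1,2)^2$ and $A(x,\theta)=x-\theta$. Fix a Lipschitz $x_0$ and controls satisfying* (A3) *and* (A4). *There is a firmly nonexpansive $S$ with $\mathrm{Fix}(S)=\{0\}$, so that $x^*\equiv0$, for which the iterates* (3.12) *satisfy*
$$\limsup_{n\to\infty}\|Dx_n(\theta)\|\ge1\quad\text{for almost every }\theta\in U.$$

*Proof* Put $a(\phi)=(\cos\phi,\sin\phi)$, $b(\phi)=(-\sin\phi,\cos\phi)$ and $\varrho_j=2^{-j}$. Starting from the plane, we build decreasing polygons in stages $j=1,2,\dots$.

At the start of stage $j$, intersect the current set with $[-2\varrho_j,2\varrho_j]^2$. Then intersect it successively with the half-planes $\{x:\langle a(\phi),x\rangle\le\varrho_j\}$, where $\phi$ runs increasingly through the multiples of $\varrho_j/4$ in $[0,\pi/2]$. Let $K_1\supset K_2\supset\cdots$ list the polygons obtained after the half-plane cuts, and let $I_j$ be the finite set of indices in stage $j$. By induction, the set at the start of stage $j$ contains the disc of radius $2\varrho_j$ about $0$. Clearly $\bigcap_kK_k=\{0\}$.

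Let $k\in I_j$ correspond to the angle $\phi$, and put $e_k=b(\phi)$. The segment $\{\varrho_ja(\phi)+te_k:0\le t\le\varrho_j\}$ lies in that disc. For $0\le\tilde\phi\le\phi$,
$$\langle a(\tilde\phi),\varrho_ja(\phi)+te_k\rangle=\varrho_j\cos(\phi-\tilde\phi)-t\sin(\phi-\tilde\phi)\le\varrho_j.$$
So the segment lies in $K_k$. On the open half-strip
$$\Sigma_k=\{\theta:\langle\theta,a(\phi)\rangle>\varrho_j,\ 0<\langle\theta,e_k\rangle<\varrho_j\},$$
the projection onto the last half-plane falls on this segment, and hence equals $P_{K_k}$. Thus $\langle Dx_{K_k}e_k,e_k\rangle=1$ on $\Sigma_k\cap U$.

The sets $\Sigma_k$, $k\in I_j$, cover $U$. Indeed, every $\theta\in U$ has $\sqrt2<|\theta|<3$, and its polar angle exceeds one of the chosen angles by an amount in $(0,\varrho_j/4]$. Choose a measurable partition of $U$ into sets $E_k\subset\Sigma_k$, $k\in I_j$.

Let $\Lambda\ge1$ be a Lipschitz bound for the iterates that is independent of $S$ (Proposition 3.1). Let $\{\chi_i\}$ be dense in $L^2(U)$. By Lemma 2.5(a), for $k\in I_j$ there is $\varepsilon_k>0$ such that
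$$\Bigl|\int_{E_k}\chi_i\bigl(\langle D\varphi\,e_k,e_k\rangle-1\bigr)\,d\theta\Bigr|\le\frac1{j|I_j|},\qquad i\le j,$$
whenever $\varphi$ is $\Lambda$-Lipschitz and $\|\varphi-x_{K_k}\|_\infty\le\varepsilon_k$. Take $S$ and $n_k$ from Proposition 3.4. The functions
$$Y_j=\sum_{k\in I_j}\mathbf 1_{E_k}\langle Dx_{n_k}e_k,e_k\rangle$$
are bounded by $\Lambda$ and converge weakly to $1$ in $L^2(U)$. For every measurable $E\subset U$, Fatou's lemma gives
$$|E|=\lim_j\int_EY_j\le\int_E\limsup_jY_j\le\int_E\limsup_n\|Dx_n\|.$$
Since $E$ is arbitrary, the assertion follows. □

## 4 Applications

The hypothesis of Theorem 3.2 concerns the set $\Omega$, not the mappings that describe it. As an example, let
$$\Phi(x)=\sum_{j=1}^J\ell_j(\langle a_j,x\rangle),$$
where each $\ell_j:\mathbf R\to\mathbf R$ is convex with Lipschitz derivative, and let $p$ minimize $\Phi$. The number $\langle\nabla\Phi(x)-\nabla\Phi(p),x-p\rangle$ is a sum of $J$ nonnegative terms. Hence $x$ is a minimizer exactly when the derivative of each $\ell_j$ takes the same value at $\langle a_j,x\rangle$ and at $\langle a_j,p\rangle$.

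Each of these conditions confines $\langle a_j,x\rangle$ to a closed interval, so the minimizers form a polyhedron. Theorem 3.2 therefore applies to (3.12) with $S=I-\lambda\nabla\Phi$ for small $\lambda>0$. The $\ell_j$ may be arbitrarily flat and need not be twice differentiable.

The first result below justifies two common ways of computing sensitivities.

**Theorem 4.1** *Assume* (A1)-(A5), *let $\Omega$ be polyhedric, and let $1\le p<\infty$.*

(a) *If $\Psi:H\to\mathbf R$ is continuously Fréchet differentiable, then $\nabla(\Psi\circ x_n)\to\nabla(\Psi\circ x^*)$ in $L^p(U;\mathbf R^m)$.*

(b) *For every compact $U_0\subset U$, every $e\in\mathbf R^m$ and every sequence $0\ne t_n\to0$,*
$$\frac{x_n(\cdot+t_ne)-x_n(\cdot)}{t_n}\to(x^*)'\quad\text{in }L^p(U_0;H).$$

*Proof* The set $x^*(U)$ is relatively compact, so $\nabla\Psi(x_n)\to\nabla\Psi(x^*)$ uniformly. Part (a) follows from the chain rule and Theorem 3.2.

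For large $n$, the difference quotient of $x_n-x^*$ on $U_0$ is an average of translates of $x_n'-(x^*)'$. Its $L^p(U_0;H)$ norm is thus at most $\|x_n'-(x^*)'\|_{L^p(U;H)}$, which tends to zero. The difference quotients of $x^*$ converge to $(x^*)'$ by dominated convergence. □

In (b), the increments $t_n$ may be much smaller than the error $\|x_n-x^*\|_\infty$. For affine problems over polyhedra, a rate for the iterates also yields a rate for their derivatives.

**Theorem 4.2** *Assume* (A1)-(A4). *Let $H=\mathbf R^d$, let $\Omega$ be a polyhedron, let $U$ be convex, and let $f$ be affine in $(x,\theta)$. Let $0<s\le1$, and suppose that*
$$\|x_n-x^*\|_\infty=O(n^{-s}),\qquad\alpha_n=O(1/n),\qquad\liminf_{n\to\infty}2\sigma n\tau_n>s.$$
*Then $\|x_n'-(x^*)'\|_2=O(n^{-s/2})$ for every $e\in\mathbf R^m$.*

*Proof* By the Karush-Kuhn-Tucker conditions, the graph of the solution map on $\mathbf R^m$ is a finite union of polyhedra. Hence, on the lines parallel to $e$, the functions $(x^*)'$ and $g_\Omega'$ are step functions with a uniformly bounded number of steps. Integrating along these lines gives, for Lipschitz $\varphi$,
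$$|((x^*)',\varphi')_2|+|(g_\Omega',\varphi')_2|\le c_4\|\varphi\|_\infty.$$
Since $A$ is affine, $Z_n=0$ in the proof of Proposition 3.3. All the remainders there are therefore $O(\|\varphi_n-x^*\|_\infty)$. So (3.11) holds with $\Gamma_\Omega(e)=0$ and $\omega_n=O(n^{-s})$.

Let $m_n$ be the positive part of $\mathcal E(x_n)$. For some $a>s$ and all large $n$,
$$m_{n+1}\le(1-a/n)m_n+c_5n^{-1-s}.$$
Since $(n+1)^{-s}\ge n^{-s}-sn^{-1-s}$, induction gives $m_n\le c_6n^{-s}$ for a sufficiently large $c_6\ge c_5/(a-s)$. Now apply (3.6), whose remainder is $O(n^{-s})$. □

The last result shows that Sobolev convergence holds for most compact convex sets in the sense of Baire category. It is in the spirit of Zamfirescu's theorem [24] that most convex surfaces have zero curvature almost everywhere.

**Theorem 4.3** *Let $H=\mathbf R^d$, and assume* (A2) *and* (A5). *In the space of nonempty compact convex sets with the Hausdorff metric, there is a dense $G_\delta$ set $\mathcal G$, depending only on $A$ and $U$, with the following property. If* (A1), (A3), (A4) *hold and $\Omega\in\mathcal G$, then* (3.1) *converges to $x^*$ in $W^{1,p}(U;H)$ for all $1\le p<\infty$.*

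*Proof* Let $K_k\to K$ in the Hausdorff metric. Every cluster point of $x_{K_k}(\theta)$ solves the variational inequality on $K$. So $x_{K_k}\to x_K$ pointwise, and hence uniformly. The left inequality of (3.7) gives $\Gamma_K(e)-\Gamma_{K_k}(e)\ge o(1)$.

Thus the function $K\mapsto\sum_{i=1}^m\Gamma_K(e_i)$, with $e_i$ the coordinate vectors, is upper semicontinuous. By (3.2), it is nonnegative and vanishes on the polytopes, which are dense. Its zero set $\mathcal G$ is therefore a dense $G_\delta$ set, and Theorem 3.2 applies to every $\Omega\in\mathcal G$. □
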